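# When Noisy Augmented Data Can Be Fit Without Increasing Test Error, and How Closely

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, X-regularization fits covariate-shifted extra data without increasing the test error of a given interpolant, provided the targets are noiseless. We remove this assumption. Under Gaussian noise of variance $\sigma^2$, exact fitting can inflate test error by any factor. We therefore study the smallest tolerance to which all targets can be fit with no increase in test error at any true parameter. For every interpolant, linear or not, it is governed by one number $\nu$, which measures how much the interpolant's predictions on the extra inputs vary with the noise. The tolerance is finite if and only if $\nu>0$, and its square is $2\sigma^2\max\{1,\log(1/\nu)\}$ up to an explicit logarithmic error. A relaxed form of X-regularization attains the upper bound. With a data-dependent tolerance and at least three standard points, it strictly decreases test error for every interpolant and every augmentation.

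## 1 Introduction

Robust training methods add shifted or perturbed examples to the training set. Fitting these examples can raise the error on the original test distribution, even when they are labeled correctly. Can a learner fit the added data and still be guaranteed to lose nothing?

The paper *When Covariate-shifted Data Augmentation Increases Test Error And How to Fix It* (Anonymous) gives a positive answer for noiseless linear regression. Its X-regularized estimator starts from any interpolant of the standard data. It then moves to the nearest interpolant of the augmented data, with distance measured by the population covariance. Theorem 3 of that paper, which we call the *noiseless theorem*, shows that this never increases test error. The model in that paper allows Gaussian noise, but the guarantee does not, and it fails once noise is present (Section 4.1).

In this work, we determine what replaces the noiseless theorem. We keep the requirement that test error does not increase at any true parameter, with no additive or multiplicative allowance. We also keep the starting interpolant arbitrary. We relax only the exact fit: each target must be matched to within a tolerance $\tau$.

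Our main result, Theorem 1, characterizes when a finite tolerance suffices and gives the best tolerance with a sharp leading constant (Section 4.2). For the minimum norm interpolant, a finite tolerance suffices exactly when some extra input is not orthogonal to the standard inputs. The lower bound applies to all estimators, and it also bounds their true error on the extra inputs (Section 4.3).

The upper bounds come from *relaxed X-regularization* (Section 5). This estimator first applies a correction that lowers the error of the interpolant. It then projects onto the parameters that nearly fit the augmented data. Noise makes the projection slightly harmful, and the correction pays for the harm. The main technical step shows that an arbitrary measurable interpolant admits such a correction whenever $\nu>0$.

## 2 Related Work

**Understanding augmentation and interpolation under noise.** Anonymous gives conditions under which augmentation increases the bias or the variance of minimum norm interpolation. Lin et al. (2022) analyze stochastic augmentations as spectral regularization. Oravkin & Rebeschini (2021) use the population covariance to optimize over interpolants that are linear in the targets. Cheng et al. (2022) study the cost of being forced away from interpolation. These works do not determine how closely noisy extra data can be fit while dominating a given interpolant.

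**Mitigating the increase in test error.** The closest results are the noiseless theorem and its version for robust self-training (Raghunathan et al., 2020), which also assumes noiseless targets. The underlying Pythagorean inequality appears in the analysis of weak-to-strong generalization by Charikar et al. (2024). With noisy targets, Zhou (2026) protects a black-box predictor by holdout selection, up to an additive validation term. Chen et al. (2013) use a second sample and shrinkage to dominate least squares, without a constraint on the fit to that sample.

**Decision theory.** Several of our tools are classical.

- Keeping an estimator near the observation to bound its worst-case risk goes back to Hodges & Lehmann (1952) and Efron & Morris (1971).
- The logarithmic price of doing well at one point appears in Bickel (1983) and Brown & Low (1996).
- Asymmetric linear estimators of a normal mean are inadmissible (Cohen, 1966), and admissible estimators are gradient fields (Brown, 1971).
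- The device for transferring an improvement between quadratic losses is due to Shinozaki (1975).

Our Lemmas 3 and 4 quantify the gradient obstruction, in both directions, for arbitrary interpolants.

## 3 Setup

### 3.1 Covariate-shifted augmentation with noisy targets

Fix standard inputs $X_{\rm std}\in\mathbb R^{n\times d}$ and extra inputs $X_{\rm ext}\in\mathbb R^{m\times d}$, with $n,m\ge1$. Let $X$ be the stacked matrix, let $N=n+m$, and let $\tilde x_1$ be the first extra input. The targets are
$$y=(y_{\rm std},y_{\rm ext})=X\theta^\star+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),$$
with $\sigma>0$ known. We assume that $X$ has rank $N$, which is exactly when noisy targets can be interpolated. Appendix C.4 extends the upper bounds to dependent extra inputs.

As in the noiseless theorem, the population covariance $\Sigma$ is known. We take it to be invertible and write $\|v\|_M^2=v^\top Mv$. The test error, averaged over the targets, is
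$$R(\hat\theta)=\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2 .$$
Let $k_+$ and $k_-$ be the largest and smallest eigenvalues of $K=X\Sigma^{-1}X^\top$, and let $\kappa=k_+/k_-$.

### 3.2 Safe estimators and their tolerance

An *interpolant* is any measurable function $\theta_0$ of $y_{\rm std}$ with $X_{\rm std}\theta_0=y_{\rm std}$ and with finite test error at every $\theta^\star$. Its *pseudo-labels* on the extra inputs are
$$g(y_{\rm std})=X_{\rm ext}\theta_0(y_{\rm std}).$$

An estimator $\hat\theta$, possibly randomized, is *safe* if $R(\hat\theta)\le R(\theta_0)$ for every $\theta^\star\in\mathbb R^d$. It has *tolerance* $\tau$ if $\|X\hat\theta-y\|_\infty\le\tau$ almost surely. We study
$$\tau_\star=\inf\{\tau:\text{ some safe estimator has tolerance }\tau\},$$
with $\inf\emptyset=\infty$. The noiseless theorem says that $\tau_\star=0$ when $\sigma=0$.

To measure the benefit of the extra data, we compare with X-regularization run on the unobserved clean targets:
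$$\theta_{\rm or}=\operatorname*{argmin}_\theta\{\|\theta-\theta_0\|_\Sigma: X\theta=X\theta^\star\}.$$

## 4 Tolerance of Safe Estimators

### 4.1 A problem in $\mathbb R^2$ where exact fitting is unsafe

Take $\Sigma=I$, one standard input $e_1$, and one extra input $\alpha e_1+\beta e_2$ with $\beta\neq0$. The minimum norm interpolant is $\theta_0=(y_{\rm std},0)$. The augmented data have a unique interpolant $\hat\theta$, which is therefore the X-regularized estimator. Their errors are
$$R(\theta_0)=\sigma^2+(\theta^\star_2)^2,\qquad R(\hat\theta)=\sigma^2+\sigma^2(1+\alpha^2)/\beta^2 .$$

When $\theta^\star_2$ is large, fitting the extra point helps. When $\theta^\star_2=0$ it hurts at every noise level, by a factor that diverges as $\beta\to0$. A safe estimator must therefore leave a residual. We will see that the residual can be kept bounded exactly when $\alpha\ne0$, that is, when the pseudo-label $\alpha y_{\rm std}$ is itself noisy.

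### 4.2 General characterization

For $a\in\mathbb R^n$, define the normalized variance of the pseudo-labels by
$$V(a)=\sigma^{-2}\operatorname{tr}\operatorname{Cov}\big(g(U)\big),\qquad U\sim\mathcal N(a,\sigma^2I_n).$$
Let $\mathcal I(p)=\int\|\nabla p\|^2/p$ denote Fisher information. For a compactly supported probability measure $q$ on $\mathbb R^n$, set
$$J(q)=\sigma^2\,\mathcal I\big(q*\mathcal N(0,\sigma^2I_n)\big)+\int V\,dq,\qquad \nu=\inf_qJ(q).\tag{1}$$
The first term penalizes concentrated $q$. Thus $\nu$ is small when the pseudo-labels have little variance across a wide region.

**Theorem 1.** *Let $\theta_0$ be any interpolant. If $\nu=0$, then $\tau_\star=\infty$. If $\nu>0$ and $L=\max\{1,\log(1/\nu)\}$, then*
$$\Big|\frac{\tau_\star^2}{\sigma^2}-2L\Big|\le2\log\big(2500\,\kappa N^2L^3\big).\tag{2}$$
*In the second case, there is an estimator with tolerance $\tau=\sigma\sqrt{2L+2\log(1000\kappa N^2L)}$ such that, for every $\theta^\star$,*
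$$R(\hat\theta)\le\min\Big\{R(\theta_0),\ R(\theta_{\rm or})+\frac{N(\tau+\sigma)^2}{k_-}\Big\}.\tag{3}$$

The proof is in Appendix B.1. The second bound in (3) says that the estimator obtains the gain of noiseless X-regularization up to a term that does not depend on $\theta^\star$. We draw three consequences.

1. **The leading constant is sharp.** If $\nu\to0$ and $\log(N\kappa)=o(\log(1/\nu))$, then $\tau_\star\sim\sigma\sqrt{2\log(1/\nu)}$.

2. **Linear interpolants.** If $g(y_{\rm std})=Ay_{\rm std}$, then $V$ is constant and $\nu=\|A\|_F^2$. The minimum norm interpolant has $A=X_{\rm ext}X_{\rm std}^\dagger$, so
$$\tau_\star<\infty\iff X_{\rm ext}X_{\rm std}^\top\ne0 .$$
In Section 4.1 with $\beta=1$, we get $\tau_\star\sim2\sigma\sqrt{\log(1/|\alpha|)}$ as $\alpha\to0$.

3. **The terms in $N$ and $\kappa$ are needed.** There are problems with $\nu=1$ in which $\tau_\star^2/\sigma^2$ grows like $\log N$ with $\kappa=1$, and others in which it grows like $\log\kappa$ with $N=2$ (Appendix B.5).

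For nonlinear interpolants, the condition $\nu=0$ has a geometric form, proved in Appendix B.3.

**Proposition 1.** *We have $\nu=0$ if and only if $\inf_{c\in\mathbb R^n}\sup_{\|a-c\|\le r}V(a)=0$ for every $r>0$.*

So the only obstruction to a bounded tolerance is that the pseudo-labels become nearly deterministic on arbitrarily large balls.

### 4.3 Error on the extra inputs

The lower bound does not depend on measuring fit by the largest training residual. For $k\ge1$, define
$$\omega_k(x)=x\big(k+\log_+(1/x)\big),\qquad \omega_k(0)=0,$$
where $\log_+=\max\{\log,0\}$. This function is continuous and strictly increasing, and $\omega_k(x)\geq x$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $\hat\theta$ be safe. Let $q$ be compactly supported, and suppose that $\eta=14\kappa\,\omega_n(J(q))<1/2$. Then for some $\theta^\star$ with $X_{\rm std}\theta^\star\in\operatorname{supp}q$,*
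$$\mathbb P\Big(|\tilde x_1^\top(\hat\theta-\theta^\star)|\ge\sigma\big(\Phi^{-1}(1-\eta)-1\big)\Big)\ge\frac12 .$$

See Appendix B.4 for the proof. In the regime of consequence 1, taking $J(q)\le2\nu$ gives an error of at least $(1-o(1))\sigma\sqrt{2\log(1/\nu)}$. If $\nu=0$, the mean squared error of every safe estimator at $\tilde x_1$ is unbounded in $\theta^\star$, even though a target was observed there.

## 5 Mitigating the Increase in Test Error Under Noise

### 5.1 Relaxed X-regularization

Choose a correction $u=u(y)\in\mathbb R^N$, square integrable at every $\theta^\star$, and a tolerance $\tau=\tau(y)\ge0$. Define
$$\theta_1=\theta_0+\frac1{k_+}\Sigma^{-1}X^\top u,\qquad
\hat\theta=\operatorname*{argmin}_\theta\big\{\|\theta-\theta_1\|_\Sigma^2:\|X\theta-y\|_\infty\le\tau\big\}.\tag{4}$$
The second step is a convex quadratic program. For $\tau=0$, it returns the original X-regularized estimator.

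With $\mu=X\theta^\star$, the *gain* of the correction is
$$G_u(\mu)=\mathbb E\|X\theta_0-\mu\|^2-\mathbb E\|X\theta_0+u-\mu\|^2 .$$

**Lemma 1.** *For any noise distribution with finite second moments, the estimator (4) satisfies*
$$k_+\big(R(\hat\theta)-R(\theta_0)\big)\le\kappa\sum_{i=1}^N\mathbb E(\sigma|\xi_i|-\tau)_+^2-G_u(\mu),\tag{5}$$
$$R(\hat\theta)\le R(\theta_{\rm or})+\frac1{k_-}\sum_{i=1}^N\mathbb E(\tau+\sigma|\xi_i|)^2.\tag{6}$$

The proof, in Appendix C.1, also applies when $\sigma=0$. Taking $u=0$ and $\tau=0$ then gives the noiseless theorem. For Theorem 1, we obtain $u$ by a minimax argument. The next two results use explicit corrections.

### 5.2 Linear interpolants

**Theorem 3.** *Suppose that $g(y_{\rm std})=Ay_{\rm std}$ with $A\ne0$. Let $P$ be the orthogonal projection onto $\{(a,Aa):a\in\mathbb R^n\}$, and take $u=Py-X\theta_0$. Then (4) is safe for every constant*
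$$\tau\ge\sigma\sqrt{2\log_+\big(\kappa N/\|A\|_F^2\big)} .$$
*If $\xi$ is only assumed to have mean zero and identity covariance, then (4) is safe whenever $\kappa\sum_i\mathbb E(|\xi_i|-\tau/\sigma)_+^2\le\|A\|_F^2$.*

See Appendix C.2. This correction does not involve $\sigma$, so an upper bound on the noise level is enough to run the estimator.

### 5.3 Arbitrary interpolants

When $\nu=0$, no constant tolerance is safe. A slowly growing tolerance is safe as soon as $n\ge3$, using the correction of James & Stein (1961).

**Theorem 4.**

*(a) Let $n\ge3$ and let $\theta_0$ be any interpolant. Take*
$$u=\Big(-\frac{(n-2)\sigma^2y_{\rm std}}{\|y_{\rm std}\|^2},\,0\Big),\qquad
\tau=2\sigma\sqrt{\log\Big(32\kappa N\Big(1+\frac{\|y_{\rm std}\|}{\sigma}\Big)\Big)} .$$
*Then (4) satisfies $R(\hat\theta)<R(\theta_0)$ for every $\theta^\star$.*

*(b) Suppose that $g$ is constant, and let $r\to\infty$ with the inputs and $\Sigma$ fixed. For every safe estimator, there is a $\theta^\star$ with $\|X_{\rm std}\theta^\star\|\le\sigma r$ at which, with probability at least $1/2$,*
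$$|\tilde x_1^\top(\hat\theta-\theta^\star)|\ge(2-o(1))\,\sigma\sqrt{\log r}.$$

*(c) If $g$ is constant and $n\le2$, every safe estimator satisfies $X_{\rm ext}\hat\theta=X_{\rm ext}\theta_0$ almost surely.*

See Appendix C.3. The estimator in (a) errs by at most $\tau+\sigma|\xi_{n+1}|$ at $\tilde x_1$, so (b) shows that its factor $2$ cannot be lowered. Part (c) shows that the condition $n\ge3$ cannot be removed.

## 6 Discussion

**The role of noisy pseudo-labels.** The fitted values $(y_{\rm std},g(y_{\rm std}))$ use the standard targets to predict at the extra inputs, but never use the extra targets in return. A posterior mean has a symmetric Jacobian, so it cannot behave in this way unless $g$ is constant. This asymmetry leaves room for an improvement, which can be spent on fitting the extra data. The number $\nu$ measures the improvement available at all parameters simultaneously, up to the factors in Lemmas 3 and 4.

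**Scope.** Like the noiseless theorem, our results assume a well-specified linear model and access to $\Sigma$. We treat independent or uncorrelated noise, which excludes extra targets copied from the standard ones. For nonlinear interpolants, Theorem 1 proves that a suitable correction exists but gives no efficient way to compute it.

**Conclusion.** The guarantee of X-regularization survives noise once the exact fit is relaxed, and Theorem 1 determines how much relaxation is required. An explicit estimator that attains its bound for every interpolant remains open.

## References

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript under double-blind review.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 1981.

P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

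C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 1951.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 1971.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

M. Charikar, C. Pabbaraju, and K. Shiragur. Quantifying the gain in weak-to-strong generalization. arXiv:2405.15116, 2024.

A. Chen, A. B. Owen, and M. Shi. Data enriched linear regression. arXiv:1304.1837, 2013.

C. Cheng, J. Duchi, and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. arXiv:2202.09889, 2022.

A. Cohen. All admissible linear estimates of the mean vector. *Annals of Mathematical Statistics*, 1966.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association*, 1971.

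L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 1952.

W. James and C. Stein. Estimation with quadratic loss. In *Fourth Berkeley Symposium*, 1961.

C.-H. Lin, C. Kaushik, E. L. Dyer, and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. arXiv:2210.05021, 2022.

E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. arXiv:2110.11258, 2021.

A. Raghunathan, S. M. Xie, F. Yang, J. C. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. In *ICML*, 2020.

N. Shinozaki. *A study of generalized inverse of matrix and estimation with quadratic loss*. PhD thesis, Keio University, 1975.

A. Wald. *Statistical Decision Functions*. Wiley, 1950.

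Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.

## A Preliminaries

Dividing targets, parameters and estimators by $\sigma$ leaves $\nu$ and $\kappa$ unchanged. We therefore set $\sigma=1$, except in Appendix C.1. Write
$$\mu=(a,b),\qquad y=(U,W)=(a+\xi_{\rm std},\,b+\xi_{\rm ext}),\qquad \delta_0=X\theta_0=(U,g(U)).$$
As $\theta^\star$ varies, $\mu$ ranges over all of $\mathbb R^N$.

Let $\bar g(a)=\mathbb E_a\,g(U)$. Both $\bar g$ and $V$ are continuous. Indeed, for $f=g$ or $f=\|g\|^2$ we have $\mathbb E_af(U)=e^{-\|a\|^2/2}\,\mathbb E_0[f(U)e^{a^\top U}]$, and this Laplace transform converges absolutely everywhere.

**Geometry.** The matrix $\Pi=I-\Sigma^{-1}X^\top K^{-1}X$ is the $\Sigma$-orthogonal projection onto $\operatorname{Null}(X)$. Hence
$$\|v\|_\Sigma^2=\|Xv\|_{K^{-1}}^2+\|\Pi v\|_\Sigma^2,\qquad R(\theta_{\rm or})=\mathbb E\|\Pi(\theta_0-\theta^\star)\|_\Sigma^2.\tag{7}$$

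**Gaussian tails.** For $Z\sim\mathcal N(0,1)$ and $t\ge0$, let $\psi(t)=\mathbb E(|Z|-t)_+^2$. We have
$$\mathbb E(|Z|-t)_+^j=e^{-t^2/2}\sqrt{2/\pi}\int_0^\infty x^je^{-x^2/2-xt}\,dx.$$
Dropping $e^{-xt}$ gives upper bounds. Restricting to $x\le1/(1+t)$, where $x^2/2+xt\le1$, gives a lower bound. Thus
$$\frac{e^{-t^2/2}}{11(1+t)^3}\le\psi(t)\le e^{-t^2/2},\qquad \mathbb E(|Z|-t)_+^4\le3e^{-t^2/2}.\tag{8}$$

Next let $Z\sim\mathcal N(0,I_k)$ and $x>0$, and put $z_k(x)=2k+4\log_+(1/x)$. Since $v_+\le2e^{v/4}$ and $\mathbb Ee^{\|Z\|^2/4}=2^{k/2}$,
$$\mathbb E\big(\|Z\|^2-z_k(x)\big)_+\le2x,\qquad x\,z_k(x)\le4\omega_k(x).\tag{9}$$

**Standard inequalities.** Let $\gamma$ be a Gaussian density with identity covariance. We use:

- the Poincaré inequality, $\operatorname{Var}_\gamma f\le\mathbb E_\gamma\|\nabla f\|^2$;
- the logarithmic Sobolev inequality, $\mathrm{KL}(p\|\gamma)\le\frac12\mathbb E_p\|\nabla\log(p/\gamma)\|^2$ (Gross, 1975);
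- the comparisons $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ and $2\,\mathrm{TV}(p,p')^2\le\mathrm{KL}(p\|p')$;
- the fact that convolution does not increase Fisher information.

Following Bickel (1981), consider the density $\prod_j\ell^{-1}\cos^2(\pi a_j/2\ell)$ on $[-\ell,\ell]^n$. Its Fisher information is $n\pi^2/\ell^2$. Taking $\ell=r/\sqrt n$ and translating, we obtain a prior $q$ on the ball of radius $r$ about any point $c$ with
$$J(q)\le\pi^2n^2/r^2+\sup_{\|a-c\|\le r}V(a).\tag{10}$$
In particular, $\nu=V$ when $V$ is constant.

## B Tolerance of Safe Estimators

### B.1 Proof of Theorem 1

For a compactly supported prior $\rho$ on $\mu$, let $\hat\mu=\mathbb E[\mu\mid y]$ and define
$$\Gamma(\rho)=\mathbb E\|\delta_0-\hat\mu\|^2=\mathbb E\|\delta_0-\mu\|^2-\mathbb E\|\hat\mu-\mu\|^2,\qquad s=\inf_\rho\Gamma(\rho).$$
For a compactly supported $q$ on $\mathbb R^n$, let $\rho_q$ be the law of $(a,\bar g(a))$ with $a\sim q$. We use four lemmas, proved in Appendix B.2.

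**Lemma 2.** *There is a correction $u$ with $G_u(\mu)\ge s$ for all $\mu$.*

**Lemma 3.** *If $q$ is the marginal of $a$ under $\rho$, then $J(q)\le61\,\omega_m(\Gamma(\rho))$.*

**Lemma 4.** *For every $q$, we have $\Gamma(\rho_q)\le13\,\omega_n(J(q))$.*

**Lemma 5.** *If $\hat\theta$ is safe, then under the prior $\rho_q$,*
$$\mathbb E\|X_{\rm ext}\hat\theta-\bar g(a)\|^2\le\kappa\Gamma(\rho_q)+\int V\,dq\le14\kappa\,\omega_n(J(q)).$$

**Upper bound.** Suppose that $\nu>0$. Lemma 3 and continuity give $\nu\le61\omega_m(s)$. Put $s_0=e^{-L}/(1000NL)$. Since $m+L+\log(1000NL)\le11NL$,
$$61\,\omega_m(s_0)\le0.671\,e^{-L}<\nu .$$
Hence $s>s_0$. Use (4) with the correction from Lemma 2 and
$$\tau^2=2\log(\kappa N/s_0)=2L+2\log(1000\kappa N^2L).$$
By (8), $\kappa N\psi(\tau)\le s_0$. Now (5) shows that the estimator is safe, and (6) completes the proof of (3).

**Lower bound.** Suppose that a safe estimator has tolerance $t$. Its error at each extra input is at least $(|\xi_i|-t)_+$, where $\xi_i$ is the noise in that target. Apply Lemma 5 and take the infimum over $q$ to get
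$$m\,\psi(t)\le14\kappa\,\omega_n(\nu).\tag{11}$$
This is impossible if $\nu=0$.

Let $\nu>0$. The required bound $t^2\ge 2L-2\log(2500\kappa N^2L^3)$ is immediate if $\nu\ge1/e$ or $t^2\ge2L$. Otherwise,
$$\omega_n(\nu)=(n+L)e^{-L}\le NLe^{-L},\qquad (1+t)^3\le15L^{3/2}.$$
Then (8) and (11) give $e^{-t^2/2}\le2310\,\kappa NL^{5/2}e^{-L}$, which implies the required bound. ∎

### B.2 Proofs of technical lemmas

#### B.2.1 Proof of Lemma 2

This is the minimax argument of Wald (1950). Write $\mathcal R(\delta,\mu)=\mathbb E_\mu\|\delta(y)-\mu\|^2$. For $\epsilon>0$, define
$$D_{\mu,\epsilon}=\{\delta\in L^2(\mathcal N(0,I_N);\mathbb R^N):\mathcal R(\delta,\mu)\le\mathcal R(\delta_0,\mu)-s+\epsilon\}.$$
Each such set is convex. It is norm closed, by Fatou's lemma along an almost everywhere convergent subsequence, and so it is weakly closed. The set $D_{0,1}$ is bounded, and hence weakly compact.

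Fix $\epsilon>0$ and a finite set $F\subset\mathbb R^N$ containing $0$. The vectors in $\mathbb R^F$ that bound some risk vector $(\mathcal R(\delta,\mu))_{\mu\in F}$ from above form a nonempty, convex, upward closed set. Suppose that this set does not contain $(\mathcal R(\delta_0,\mu)-s+\epsilon)_{\mu\in F}$. Separation then gives a probability vector $\rho$ on $F$ with
$$\inf_\delta\sum_\mu\rho_\mu\mathcal R(\delta,\mu)\ge\sum_\mu\rho_\mu\mathcal R(\delta_0,\mu)-s+\epsilon .$$
This says that $\Gamma(\rho)\le s-\epsilon$, a contradiction.

The sets $D_{\mu,\epsilon}$ therefore have the finite intersection property. By compactness they have a common element $\delta$. Take $u=\delta-\delta_0$. ∎

#### B.2.2 Proof of Lemma 3

The idea is as follows. If $\Gamma=\Gamma(\rho)$ is small, the conditional law of $W$ given $U$ is close to $\mathcal N(g(U),I)$, and it also changes slowly with $U$. Together these facts force $g$ to vary little.

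Let $p(v,w)$ be the density of $(U,W)$ and let $p_1$ be the density of $U$. Both are smooth and positive. Differentiating under the integral gives Tweedie's formulas
$$\nabla\log p(U,W)=-\mathbb E[\xi\mid U,W],\qquad\nabla\log p_1(U)=-\mathbb E[\xi_{\rm std}\mid U].\tag{12}$$
Set $S=\nabla_w\log p(U,W)$ and $\Delta=g(U)-W-S$. Since $\hat\mu=y+\nabla\log p$, we have $\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\mathbb E\|\nabla_v\log p(U,W)\|^2,\qquad\Gamma_2=\mathbb E\|\Delta\|^2 .$$

Let $U'=a+\xi'$, where $\xi'$ is a fresh standard Gaussian vector. The pair $(U',W)$ has the same law as $(U,W)$. With $D=\|g(U)-g(U')\|$, we have $\mathbb ED^2=2\int V\,dq$.

*Step 1: the conditional law changes slowly.* Let $h_v(w)=\sqrt{p(v,w)/p_1(v)}$. By (12), $\nabla\log p_1(U)$ is the conditional mean of $\nabla_v\log p(U,W)$ given $U$. Therefore
$$\Gamma_1=\mathcal I(p_1)+4\int p_1(v)\int\|\nabla_vh_v(w)\|^2\,dw\,dv .$$
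In particular, $0<\mathcal I(p_1)\le\Gamma$.

For fixed $w$, the function $v\mapsto h_v(w)$ is smooth and bounded. Apply the Poincaré inequality to it conditionally on $a$, and then integrate over $a$ and $w$. This gives
$$\mathbb E\|h_U-h_{U'}\|_{L^2}^2\le\Gamma_1/2.\tag{13}$$

*Step 2: the conditional law is nearly Gaussian.* Let $\phi_c$ be the square root of the $\mathcal N(c,I_m)$ density. The gradient in $w$ of $\log(h_U^2/\phi_{g(U)}^2)$, evaluated at $W$, is $-\Delta$. The logarithmic Sobolev inequality, applied conditionally on $U$, gives
$$\mathbb E\|h_U-\phi_{g(U)}\|_{L^2}^2\le\Gamma_2/2.\tag{14}$$

*Step 3: moderate values of $D$.* We have $\|\phi_c-\phi_{c'}\|_{L^2}^2=2(1-e^{-\|c-c'\|^2/8})$. Combining (13) with (14) for both $U$ and $U'$ yields
$$2\,\mathbb E\big(1-e^{-D^2/8}\big)\le3\big(\Gamma_2/2+\Gamma_1/2+\Gamma_2/2\big)\le3\Gamma .$$
Put $z=z_m(\Gamma)\ge1$. Since $\min\{x,1\}\le2(1-e^{-x})$ for $x\geq0$, (9) gives
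$$\mathbb E\min\{D^2,8z\}\le8z\,\mathbb E\min\{D^2/8,1\}\le24z\Gamma\le96\,\omega_m(\Gamma).$$

*Step 4: large values of $D$.* Define $S'$ and $\Delta'$ from $(U',W)$ in the same way as $S$ and $\Delta$. Then $g(U)-g(U')=S-S'+\Delta-\Delta'$, so
$$(D^2-8z)_+\le4(\|S\|^2-z)_++4(\|S'\|^2-z)_++4\|\Delta\|^2+4\|\Delta'\|^2 .$$
By (12), Jensen's inequality and (9),
$$\mathbb E(\|S\|^2-z)_+\le\mathbb E(\|\xi_{\rm ext}\|^2-z)_+\le2\Gamma.$$
Thus $\mathbb E(D^2-8z)_+\le24\Gamma$.

Steps 3 and 4 give $\int V\,dq=\frac12\mathbb ED^2\le60\,\omega_m(\Gamma)$. Adding $\mathcal I(p_1)\le\Gamma$ proves the lemma. ∎

#### B.2.3 Proof of Lemma 4

Write $J=J(q)>0$ and $\bar V=\int V\,dq$. Under $\rho_q$,
$$\mathbb E\|\delta_0-\mu\|^2=n+\bar V,\qquad
\mathbb E\|\hat\mu-\mu\|^2\ge\mathbb E\|\mathbb E[a\mid y]-a\|^2=n-\mathbb E\|\mathbb E[\xi_{\rm std}\mid y]\|^2 .$$
Let $M=\mathbb E[\,\cdot\mid U,W]-\mathbb E[\,\cdot\mid U]$, which is an orthogonal projection in $L^2$. By (12),
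$$\Gamma(\rho_q)\le\bar V+\mathcal I(p_1)+\mathbb E\|M\xi_{\rm std}\|^2=J+\mathbb E\|M\xi_{\rm std}\|^2.\tag{15}$$

Put $z=z_n(J)$, and let $\zeta$ be the projection of $\xi_{\rm std}$ onto the centered ball of radius $\sqrt z$. By (9),
$$\mathbb E\|M(\xi_{\rm std}-\zeta)\|^2\le\mathbb E(\|\xi_{\rm std}\|-\sqrt z)_+^2\le\mathbb E(\|\xi_{\rm std}\|^2-z)_+\le2J .$$

Given $U$, the vector $\zeta$ is a function of $a$, so $\|M\zeta\|\le2\sqrt z\,\mathrm{TV}(P_{a\mid U,W},P_{a\mid U})$. Pinsker's inequality and the symmetry of conditional mutual information give
$$\mathbb E\|M\zeta\|^2\le2z\,\mathbb E\,\mathrm{KL}(P_{W\mid a,U}\|P_{W\mid U})
\le2z\,\mathbb E\,\mathrm{KL}\big(\mathcal N(\bar g(a),I)\,\|\,\mathcal N(g(U),I)\big)=z\bar V .$$
The second inequality holds because $P_{W\mid U}$ minimizes the expected divergence among laws that depend only on $U$.

Substituting into (15) gives $\Gamma(\rho_q)\le J+4J+2zJ\le13\,\omega_n(J)$. ∎

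#### B.2.4 Proof of Lemma 5

We first show that a safe estimator gains nothing in the unobserved directions. Replace $\theta^\star$ by $\theta^\star+v$ with $v\in\operatorname{Null}(X)$. This leaves the law of $y$ unchanged, and it changes $R(\hat\theta)-R(\theta_0)$ by $-2v^\top\Sigma\,\mathbb E_\mu(\hat\theta-\theta_0)$. Safety for all such $v$ forces $\mathbb E_\mu\Pi(\hat\theta-\theta_0)=0$ for every $\mu\in\mathbb R^N$.

The Gaussian location family is complete, so $\mathbb E[\Pi\hat\theta\mid y]=\Pi\theta_0$ almost surely. By Jensen's inequality, $\mathbb E\|\Pi(\hat\theta-\theta^\star)\|_\Sigma^2\ge R(\theta_{\rm or})$. With $\delta=X\hat\theta$, safety and (7) now imply
$$\mathbb E_\mu\|\delta-\mu\|_{K^{-1}}^2\le\mathbb E_\mu\|\delta_0-\mu\|_{K^{-1}}^2\quad\text{for all }\mu .$$

Average over $\rho_q$ and subtract $\mathbb E\|\hat\mu-\mu\|_{K^{-1}}^2$ from both sides. This gives $\mathbb E\|\delta-\hat\mu\|_{K^{-1}}^2\le\mathbb E\|\delta_0-\hat\mu\|_{K^{-1}}^2$, and hence $\mathbb E\|\delta-\hat\mu\|^2\le\kappa\Gamma(\rho_q)$.

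Finally, let $\hat b=\mathbb E[b\mid y]$, where $b=\bar g(a)$. Then
$$\mathbb E\|X_{\rm ext}\hat\theta-b\|^2=\mathbb E\|X_{\rm ext}\hat\theta-\hat b\|^2+\mathbb E\|\hat b-b\|^2\le\kappa\Gamma(\rho_q)+\mathbb E\|g(U)-b\|^2 .$$
The last term is $\int V\,dq$. Lemma 4 gives the second inequality of the lemma. ∎

### B.3 Proof of Proposition 1

The "if" direction follows from (10). For the converse, suppose that $\nu=0$ and fix $r,\epsilon>0$. Put $T=2n$ and $\ell=\sqrt n(r+T)$. Let $H$ be the set of points within distance $T$ of $\{V\le\epsilon\}$.

For $U\sim p_1=q*\mathcal N(0,I)$, Markov's inequality gives
$$\mathbb P(U\notin H)\le\frac1{4n}+\frac{J(q)}{\epsilon}.$$
Also, for any vector $h$, we have $\mathrm{TV}(U,U+h)\le\|h\|\int\|\nabla p_1\|\le\|h\|\sqrt{J(q)}$. Choose $q$ with $J(q)$ small enough. By a union bound, there is then a point $c$ for which all $2n$ points $c\pm\ell e_i$ lie in $H$.

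Choose $a_1,\dots,a_{2n}$ within distance $T$ of these points, with $V(a_j)\le\epsilon$. For each unit vector $v$,
$$\max_jv^\top(a_j-c)\ge\ell/\sqrt n-T=r.$$
So the convex hull of the $a_j$ contains the ball of radius $r$ about $c$. Its diameter is at most $\Lambda=2(\ell+T)$.

A change of measure and the Cauchy–Schwarz inequality give $\|\bar g(a_j)-\bar g(a_1)\|^2\le e^{\Lambda^2}\epsilon$. Hence $F(a)=\mathbb E_a\|g(U)-\bar g(a_1)\|^2$ is at most $(1+e^{\Lambda^2})\epsilon$ at each $a_j$. The function
$$e^{\|a-a_1\|^2/2}F(a)=\mathbb E_{a_1}\big[\|g(U)-\bar g(a_1)\|^2e^{(a-a_1)^\top(U-a_1)}\big]$$
is convex in $a$. Therefore $V\le F\le e^{\Lambda^2/2}(1+e^{\Lambda^2})\epsilon$ on the hull. Since $\Lambda$ does not depend on $\epsilon$, the claim follows. ∎

### B.4 Proof of Theorem 2

Let $h=\Phi^{-1}(1-\eta)>0$. Draw $a\sim q$, and set $b=\bar g(a)$ under $\mathbb P_0$ and $b=\bar g(a)+he_1$ under $\mathbb P_h$. By Lemma 5, the event
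$$E=\{|\tilde x_1^\top\hat\theta-\bar g_1(a)|>1\}$$
has $\mathbb P_0(E)\le\eta$.

The likelihood ratio between the two laws of $(a,y)$ is an increasing function of $W_1-\bar g_1(a)$. This variable is $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(h,1)$ under $\mathbb P_h$. The Neyman–Pearson lemma gives
$$\mathbb P_h(E)\le\mathbb P_h\big(W_1-\bar g_1(a)>h\big)=1/2.$$

Under $\mathbb P_h$, the error at $\tilde x_1$ is at least $h-1$ outside $E$. For some $a\in\operatorname{supp}q$, the conditional probability of $E^c$ is at least $1/2$. Take any $\theta^\star$ with $X\theta^\star=(a,\bar g(a)+he_1)$. ∎

### B.5 Dependence on $N$ and $\kappa$

Take $n=1$, $X=\Sigma=I_N$ and $\theta_0=y_{\rm std}(e_1+e_2)$. Then $\nu=\kappa=1$, and (11) reads $(N-1)\psi(t)\le14$. By (8), $\tau_\star^2\ge(2-o(1))\log N$.

Next take the problem of Section 4.1 with $\alpha=1$ and $\beta\to0$. Then $N=2$, $\nu=1$ and $\kappa\sim4/\beta^2$. Tolerance $t$ forces $|\beta\hat\theta_2|\ge(|W-U|-2t)_+$. At $\theta_2^\star=0$, safety requires $\mathbb E\hat\theta_2^2\le1$, so $2\psi(\sqrt2t)\le\beta^2$. By (8), $\tau_\star^2\ge(1-o(1))\log\kappa$.

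## C Relaxed X-regularization

### C.1 Proof of Lemma 1

*The correction.* Since $K\preceq k_+I$,
$$\begin{aligned}\|\theta_1-\theta^\star\|_\Sigma^2-\|\theta_0-\theta^\star\|_\Sigma^2
&=\frac{2u^\top(\delta_0-\mu)}{k_+}+\frac{u^\top Ku}{k_+^2}\\
&\le\frac{\|\delta_0+u-\mu\|^2-\|\delta_0-\mu\|^2}{k_+}.\end{aligned}$$

*The projection.* Define $w_i=\operatorname{sign}(\xi_i)(\sigma|\xi_i|-\tau)_+$. The point $\theta'=\theta^\star+\Sigma^{-1}X^\top K^{-1}w$ is feasible in (4), and $\|\theta'-\theta^\star\|_\Sigma^2\le\|w\|^2/k_-$.

Let $v=\theta_1-\hat\theta$. Optimality of the projection gives $v^\top\Sigma(\hat\theta-\theta')\ge0$. Therefore
$$\begin{aligned}\|\theta_1-\theta^\star\|_\Sigma^2
&\ge\|\hat\theta-\theta^\star\|_\Sigma^2+\|v\|_\Sigma^2+2v^\top\Sigma(\theta'-\theta^\star)\\
&\ge\|\hat\theta-\theta^\star\|_\Sigma^2-\|\theta'-\theta^\star\|_\Sigma^2 .\end{aligned}$$
Combining the two displays and taking expectations proves (5).

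The constraint in (4) involves only $X\theta$, so (7) gives $\Pi\hat\theta=\Pi\theta_1=\Pi\theta_0$. The $i$th coordinate of $X(\hat\theta-\theta^\star)$ is at most $\tau+\sigma|\xi_i|$ in absolute value. Applying (7) again proves (6). ∎

### C.2 Proof of Theorem 3

If $\xi$ has mean zero and identity covariance, then
$$\mathbb E\|\delta_0-\mu\|^2=n+\|A\|_F^2+\|(a,Aa)-\mu\|^2,\qquad
\mathbb E\|Py-\mu\|^2=n+\|P\mu-\mu\|^2 .$$
The point $(a,Aa)$ lies in the range of $P$, so $G_u(\mu)\ge\|A\|_F^2$. The general claim follows from (5), and the Gaussian claim then follows from (8). ∎

### C.3 Proof of Theorem 4

**(a)** Let $r=\|a\|$ and $B=32\kappa N$. The James–Stein risk identity and Jensen's inequality give
$$G_u(\mu)=(n-2)^2\,\mathbb E\|U\|^{-2}\ge\frac{(n-2)^2}{n+r^2}\ge\frac1{3+r^2}.$$

On the event $\|U\|\ge r/2$, we have $\tau\ge2\sqrt{\log(B(1+r/2))}$. The complementary event has probability at most $e^{-r^2/8}$, and on it we still have $\tau\ge2\sqrt{\log B}$. Apply (8) on the first event, and the Cauchy–Schwarz inequality with (8) on the second:
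$$\mathbb E(|\xi_i|-\tau)_+^2\le\frac1{B^2(1+r/2)^2}+\frac{\sqrt3}{B}e^{-r^2/16}\le\frac{4+16\sqrt3}{B(3+r^2)}<\frac1{\kappa N(3+r^2)} .$$
The right side of (5) is therefore negative.

**(b)** Here $V=0$. By (10), there is a prior on the centered ball of radius $r$ with $J(q)\le\pi^2n^2/r^2$. Theorem 2 applies with $\eta=O(r^{-2}\log r)$, and $\Phi^{-1}(1-\eta)\ge(2-o(1))\sqrt{\log r}$.

**(c)** We use the method of Blyth (1951). Let $f_j$ equal $1$ for $\|a\|\le1$ and $0$ for $\|a\|\ge j$. In between, interpolate linearly in $|a|$ if $n=1$, and linearly in $\log\|a\|$ if $n=2$. Then $\int\|\nabla f_j\|^2$ equals $2/(j-1)$ or $2\pi/\log j$ respectively, and so tends to zero.

Let $q_j$ have density proportional to $f_j^2$. Because $g$ is constant, $b=g$ under $\rho_{q_j}$, and (12) gives
$$\Gamma(\rho_{q_j})=\mathcal I\big(q_j*\mathcal N(0,I)\big)\le\frac{4\int\|\nabla f_j\|^2}{\int f_j^2}.$$
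The first inequality of Lemma 5 now yields
$$\int_{\|a\|\le1}\mathbb E_{(a,g)}\|X_{\rm ext}\hat\theta-g\|^2\,da\le4\kappa\int\|\nabla f_j\|^2\longrightarrow0 .$$
So $X_{\rm ext}\hat\theta=g$ almost surely at some $\mu$. The laws of $y$ are mutually absolutely continuous, so the same holds at every $\mu$. ∎

### C.4 Linearly dependent extra inputs

Suppose that $X_{\rm std}$ has full row rank but $X$ does not. In the constraint of (4), replace $y$ by its orthogonal projection $\bar y=\mu+\bar\xi$ onto the column space of $X$. Let $k_-$ be the smallest nonzero eigenvalue of $K$.

In Appendix C.1, use $K^\dagger$ in place of $K^{-1}$, and take $w=(1-\tau/\|\bar\xi\|_\infty)_+\,\bar\xi$. This vector lies in the column space of $X$, so $\theta'$ is again feasible. Moreover,
$$\|w\|^2\le N\sum_i(|\bar\xi_i|-\tau)_+^2.$$
Each $\bar\xi_i$ is a centered Gaussian variable of variance at most one, so the upper bounds in (8) apply to it. The lower bounds on $G_u$ hold for all $\mu\in\mathbb R^N$ and are unaffected.

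Hence the Gaussian safety guarantees of Theorems 1, 3 and 4(a) hold for arbitrary $X_{\rm ext}$, with $\kappa$ replaced by $N\kappa$ and with tolerance measured from $\bar y$.
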